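# Logarithmic Revival and a Doubly Exponential Lower Bound for Federated Magnitude Pruning With Residual Recovery Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The federated learning framework FedMP prunes the filters of least $\ell_1$-norm and stores them at the server, so that they can be trained later. This article determines how much that recovery mechanism can achieve when no worker holds a whole layer, the learning rate is constant, and the gradient noise has a Gaussian component. Consider a layer with unpruned inputs in which every worker prunes at least $p$ filters. For every loss and every policy for choosing the ratios, the expected number of exits from the $p$ lowest ranks in $K$ rounds is at most $p\ln K+O(\sqrt{\ln K})$. If the weights have bounded second moments, the leading term is exact and a central limit theorem holds. For smooth strongly convex losses with Gaussian noise and one fixed ratio, we identify the Markov chain that the masks eventually follow. In that setting, the published FedMP bound in terms of pruning error fails at small learning rates whenever the minimizer does not fit in a sub-model. Finally, we give a four-parameter quadratic of condition number 9 whose minimizer does fit. From an open set of initial points, with ratio 1/4 and the best constant learning rate, FedMP needs exactly $\exp\exp\big((5/18+o(1))/\varepsilon\big)$ rounds to bring the average squared gradient norm down to $\varepsilon$.**

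***Index Terms*—Federated learning, lower bounds, model pruning, record processes, residual recovery.**

## I. Introduction

Federated learning (FL) lets edge devices train one model on private data. When the model is too large for the devices, the parameter server (PS) can send each of them a pruned sub-model [1]–[3]. FedMP, proposed by Jiang et al. [1], ranks the filters of each layer by $\ell_1$-norm and removes the lowest ones. Its synchronization scheme, Residual Recovery Synchronous Parallel (R2SP), stores the removed filters and ranks them again in every round. According to [1], this gives every parameter a chance to be trained and keeps a wrong pruning decision from harming later rounds.

That chance is hard to quantify for three reasons. (1) *Endogenous Masks.* The mask is a discontinuous function of the weights, and it also determines which weights move. (2) *Arbitrary Drift.* The loss and the adaptive ratios can push a filter in any direction. (3) *No Equilibrium.* The stored norms can only decrease, so the process keeps slowing down.

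Earlier analyses do not give a rate of recovery. On the one hand, convergence results for sub-model training assume that the masks cover all parameters [4], or use random or rolling masks [5], [6]. On the other hand, parameters outside the largest mask are never trained when the order of the filters is fixed [7]. The order in R2SP changes, so that argument does not apply. The closest positive result concerns DEEP R [9], which reactivates random connections under Gaussian noise and converges to a posterior distribution over sparse networks.

In this article, we show that R2SP is a *record process*: a filter leaves the lowest ranks only when a trained filter produces one of the smallest norms of the entire run. To our knowledge, the resulting rates are the first for this form of recovery. With a constant learning rate and a Gaussian component in the noise, our contributions are the following.

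- For a layer with unpruned inputs in which every worker prunes at least $p$ filters, we bound the expected number of revivals by $p\ln K+O(\sqrt{\ln K})$. No loss function or ratio policy can exceed this bound. Under bounded second moments, all of them attain its leading term.
- For smooth strongly convex losses, Gaussian noise and one fixed ratio, we couple all late masks to an explicit Markov chain. We also show that the pruning error vanishes whether or not the gradient becomes small, which refutes Theorem 1 of [1].
- We construct a quadratic on which FedMP with a fixed ratio can reach every accuracy, but needs doubly exponential time from an open set of initial points. We find the constant in the top exponent.
- For a chain of pruned layers whose smallest ratio is constant over time, we bound the expected number of revivals in layer $l$ by $O((\ln K)^l)$.

Section II recalls FedMP. Section III gives the record law, and Section IV derives its consequences for convergence. Section V treats deep networks. Sections VI–VIII contain the discussion, related work and conclusion. The longer proofs are in the appendices.

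## II. Background and Motivation

We first recall the algorithm and its published guarantee, and then define the quantity that measures recovery.

### A. FedMP and R2SP

There are $N$ workers, and the objective is $F=\frac1N\sum_nF_n$. Consider a layer with $d$ filters $x_1,\dots,x_d\in\mathbb R^m$, where a filter is the vector of incoming weights of one unit. We write $|\cdot|$ for the $\ell_1$-norm, called the *score*, and $\|\cdot\|$ for the Euclidean norm.

In round $k$, worker $n$ receives a sub-model $\hat x_n^k$ in which the lowest-scoring filters of $x^k$ are set to zero. Ties are broken by index. The worker runs $\tau$ steps of stochastic gradient descent (SGD) with learning rate $\gamma$ on the remaining weights and returns $\hat x_n^k(\tau)$. R2SP restores the removed values and averages:

$$x^{k+1}=\frac1N\sum_{n=1}^N\big(\hat x_n^k(\tau)+x^k-\hat x_n^k\big).\tag{1}$$

Let $Q_n^k=\mathbb E\|x^k-\hat x_n^k\|^2$ be the pruning error. Theorem 1 of [1] states that

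$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\frac{4(F(x^0)-F(x^*))}{K\gamma\tau}+\frac{6L^2}{KN}\sum_{k<K}\sum_nQ_n^k+\frac{6L\gamma\sigma^2}N+2\tau^2\gamma^2L^2G^2.\tag{2}$$

Here $x^*$ minimizes $F$, the losses are $L$-smooth, and $\sigma^2$ and $G^2$ bound the variance and second moment of the stochastic gradients. The second moment of the weights is assumed to be at most $\delta^2$. That last bound cannot hold on the whole space, so we read both second-moment bounds along the iterates.

### B. Dormant Filters and Revivals

Recovery matters most when no worker can hold the whole layer. We therefore assume throughout that every worker prunes at least $p$ filters in every round, where $1\le p<d$. Subject to this, the ratios may differ between workers and adapt to the history.

Call the $p$ lowest-scoring filters *dormant*. By (1), a dormant filter keeps its value. A *revival* occurs when a filter leaves the dormant set, which it must do before it can be trained. Unless stated otherwise, $x^0$ is deterministic and has no zero filter.

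**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal D^k$ | Dormant set in round $k$ |
| $\mathcal A^k$ | Filters trained by some worker in round $k$ |
| $z_1^k\le\dots\le z_p^k$ | Dormant scores |
| $\theta_k=z_p^k$ | Threshold |
| $r^k$ | Residual: $\mathcal D^k$ together with its filter values |
| $R_K$ | Number of revivals in rounds $0,\dots,K-1$ |

## III. The Record Law

This section begins with a deterministic identity. We then bound the number of revivals and show that the bound is attained.

### A. The Residual Stores Record Minima

Call $|x_i^{k+1}|$ a *fresh score* if $i\in\mathcal A^k$.

**Lemma 1.** *The numbers $z_1^K,\dots,z_p^K$ are the $p$ smallest among the initial scores and all fresh scores of rounds $0,\dots,K-1$. In particular, each $z_j^K$ is non-increasing in $K$.*

*Proof.* Suppose the claim holds for $K$. After round $K$, the $p$ smallest scores ever seen are then the $p$ smallest among $z_1^K,\dots,z_p^K$ and the fresh scores of that round. All of these are scores of $x^{K+1}$. Its remaining scores are unchanged and at least $\theta_K$, so they do not affect the $p$ smallest values. ∎

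### B. An Upper Bound for Every Loss

**Assumption 1.** There is a filtration $(\mathcal F_k)$ such that $\mathcal A^k\neq\emptyset$ and

$$x_i^{k+1}=b_i^k+s_i^k\xi_i^k\qquad(i\in\mathcal A^k).$$

The quantities $x^k,\mathcal A^k,b_i^k,s_i^k$ are $\mathcal F_k$-measurable, and $0<s\le s_i^k\le\bar s$. The $\xi_i^k$ are independent standard Gaussian vectors, independent of $\mathcal F_k$ and $\mathcal F_{k+1}$-measurable.

The means $b_i^k$ are unrestricted. FedMP satisfies the assumption on any layer with unpruned inputs, provided that each stochastic gradient contains an independent $\mathcal N(0,\nu^2I)$ term in addition to any other noise. To see this, let $\mathcal F_k$ contain everything up to, but excluding, the Gaussian terms of the last local step of round $k$. Then $s=\gamma\nu/N$ and $\bar s=\gamma\nu/\sqrt N$.

**Theorem 1.** *Under Assumption 1, for every $K\ge1$,*

$$\mathbb ER_K\le p\Big(\ln(dK)+1+m\ln_+\frac{\theta_0}s\Big)+\Big(1+p\sqrt{2\ln(mdK)}\Big)\frac{\theta_0}s.$$

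Appendix A gives the proof. A drift could try to produce many records by making each one only slightly smaller than the threshold. Under Gaussian noise, it can do so only by making records very unlikely.

### C. Tightness

The bounded-weight condition of [1] is enough for a matching lower bound.

**Assumption 2.** $\mathbb E\|x^k\|^2\le\delta^2$ for all $k$.

**Theorem 2.** *Under Assumptions 1 and 2, the sequence $\ln(K^{1/m}z_j^K)$ is bounded in probability for each $j\le p$. Moreover, as $K\to\infty$,*

$$\frac{R_K-p\ln K}{\sqrt{p\ln K}}\Rightarrow\mathcal N(0,1),\qquad \mathbb ER_K\sim p\ln K.$$

The proof is in Appendix B. The limit does not depend on the loss, the learning rate, the number of workers or the ratio policy. It is the classical law for records of independent, identically distributed samples [10], [11], although here the samples may be steered by the entire past.

**Corollary 1.** *Under Assumptions 1 and 2, every initially dormant filter is revived almost surely. Suppose instead that $x^0$ is random, that some filter has a density bounded below near the origin, and that Assumption 1 holds given $x^0$. Then the time until all initially dormant filters have been revived has infinite mean.*

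*Proof.* The threshold is monotone and tends to zero in probability, so it tends to zero almost surely. This proves the first claim.

The lowest filter stays dormant until some fresh score falls below $z_1^0$. By Lemma 2 in Appendix A, this happens within $K$ rounds with conditional probability at most $dK(z_1^0/s)^m$. That quantity is at most $1/2$ with probability at least $c/K$, for some $c>0$. The waiting time therefore exceeds $K$ with probability at least $c/(2K)$. ∎

The second claim covers the usual Gaussian and centered uniform initializations.

## IV. Convergence Time of FedMP

We now turn to strongly convex losses. We first examine (2), then describe the masks, and finally solve one instance sharply.

### A. Problem Formulation

**Assumption 3.** The model consists of the $d$ filters, and every worker prunes exactly $p$ of them. Each $F_n$ is $L$-smooth and $\mu$-strongly convex, and $\gamma\le1/L$. Each stochastic gradient equals $\nabla F_n$ plus independent $\mathcal N(0,\nu^2I)$ noise, with $\nu>0$.

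The local losses may differ, and $\tau$ is arbitrary. Assumption 1 holds with $s=\bar s=\gamma\nu/\sqrt N$. By Lemma 3 in Appendix C, the moment conditions of [1] hold along the iterates, with $\delta$ and $G$ independent of $\gamma$.

**Corollary 2.** *Under Assumption 3, $Q_n^k\to0$. If $x^*$ has fewer than $p$ zero filters, then for every initial point and every sufficiently small $\gamma$, inequality (2) is false for all large $K$.*

*Proof.* We have $Q_n^k\le p\,\mathbb E\theta_k^2\to0$, by Theorem 2 and $\theta_k\le\theta_0$. Hence the right side of (2) tends to a limit that is $O(\gamma)$.

Let $\kappa>0$ be the $p$-th smallest score of $x^*$. Some dormant filter $i$ has $|x_i^*|\ge\kappa$, so

$$\|\nabla F(x^k)\|\ge\mu\|x^k-x^*\|\ge\mu(\kappa-\theta_k)/\sqrt m.$$

The left side of (2) thus has lower limit at least $\mu^2\kappa^2/m$. ∎

A larger constant in front of $Q_n^k$ would not repair the bound. R2SP drives the pruning error to zero even when training has failed.

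### B. The Mask Chain

If the dormant set is held fixed at $\mathcal D$, the other filters form a Markov chain with a unique invariant law (Appendix C). Let $\rho_{\mathcal D,i}$ be the density at the origin of filter $i\notin\mathcal D$ under this law. One step of the *record chain* changes a residual with set $\mathcal D$ and threshold $\theta$ as follows.

1. Choose $i\notin\mathcal D$ with probability proportional to $\rho_{\mathcal D,i}$.
2. Remove the highest-scoring filter from $\mathcal D$.
3. Add $i$, with an independent value that is uniform on the ball $\{y:|y|<\theta\}$.

**Theorem 3.** *Under Assumption 3, there is a constant $C$, independent of $\gamma$ and $k_0\ge1$, with the following property. The run can be coupled with a process that, given $x^0,\dots,x^{k_0}$, is the record chain started at $r^{k_0}$. With probability at least*

$$1-e^{C/\gamma^2}k_0^{-1/(3m)},$$

*this process equals the whole infinite sequence of successive distinct residuals from round $k_0$ on.*

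Appendix C contains the proof. By Theorem 2, FedMP makes only about $p\ln K$ steps of this chain in $K$ rounds. A barrier that delays the chain exponentially should therefore delay FedMP doubly exponentially. The next example confirms this.

### C. A Doubly Exponential Instance

Take $d=4$, $m=p=\tau=1$ and $\nu^2=N$, so that the averaged gradient noise is standard Gaussian. Give every worker the loss

$$F(x)=\frac12\|x-x^*\|^2-\frac19\Big(\sum_{i=1}^4(x_i-x_i^*)\Big)^2,\qquad x^*=(0,0,1,1).\tag{3}$$

The Hessian has eigenvalues $1,1,1,1/9$. Call a round *good* if weight 1 or 2 is dormant, and *bad* otherwise. A good sub-model contains $x^*$. SGD on such a sub-model brings the average squared gradient norm down to $\varepsilon$ in $O(\varepsilon^{-2})$ rounds.

Let $T$ be the first good round of FedMP. Let $K(\varepsilon)$ be the least $K$ for which some constant $\gamma>0$ gives

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\varepsilon .$$

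**Theorem 4.** *On the instance (3), fix any $x^0$ with $x_4^0\ne0$ and $\|x^0-(-\frac23,-\frac23,\frac13,0)\|<\frac1{20}$.*

*(a) As $\gamma\to0$, the variable $a\ln T$ converges in distribution to a standard exponential variable, where $a=\Theta(e^{-1/(5\gamma)})$ is given in (9). In particular, $\gamma\ln\ln T\to1/5$ in probability.*

*(b) $K(\varepsilon)$ is finite for every $\varepsilon>0$, and*

$$\lim_{\varepsilon\to0}\ \varepsilon\ln\ln K(\varepsilon)=\frac5{18}.$$

The proof is in Appendix D. The classical time for noise to cross a barrier is singly exponential [13]. Here that is the number of *revivals* required. Weights 3 and 4 replace each other that many times, and each exchange lowers the threshold by a random factor. Every failed attempt thus makes the next one slower.

## V. Extension to Deep Networks

In a deeper layer, pruning the previous layer freezes some input channels of each filter. Lemma 1 still holds, but the noise no longer reaches the whole filter.

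Consider a chain of layers whose first layer has unpruned inputs. A worker trains a weight exactly when it holds both the filter and the input channel of that weight. Suppose that the smallest ratio among the workers is the same in every round, and that it removes $p_l$ of the $d_l$ filters of layer $l$, with $1\le p_l<d_l$. Let $R_K^{(l)}$ count the revivals in layer $l$.

**Theorem 5.** *In this setting, suppose that the new values of the trained weights are, given $\mathcal F_k$, independent Gaussians with arbitrary means and standard deviations at least $s>0$. Then $\mathbb ER_K^{(l)}=O((\ln K)^l)$. The constant depends only on the layer sizes, $x^0$ and $s$.*

The proof appears at the end of Appendix A.

## VI. Discussion

The results require that no worker holds the whole layer, as happens under memory limits. The ratio algorithm of [1] may also choose ratios near zero. A worker that does so trains every filter, and recovery is then unnecessary in that round.

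Gaussian noise is allowed by the assumptions of [1], so our counterexamples apply to guarantees made under those assumptions. Theorem 1 does need noise: without it, filters that shrink toward zero can exchange places in every round. We do not treat decaying learning rates, and Theorem 4 concerns a fixed ratio. Corollary 2 does not address the weaker bound in [1] that replaces $Q_n^k$ by $\delta^2$ times the pruning ratio.

The term $\theta_0/s$ in Theorem 1 can be large. Our results describe long runs, and they do not contradict the speedups measured in [1]. They do show that tuning ratios above a positive minimum cannot increase the long-run rate of revival. That requires a different mechanism, such as rotating the masks [3] or using gradients of pruned weights [15], [16].

## VII. Related Work

### A. Sub-Model Training and Weight Recovery

HeteroFL [2] uses fixed nested masks, and FedRolex [3] rotates them. Zhou et al. [4] prove convergence to a neighborhood of a stationary point when every parameter is covered in every round. Shulgin and Richtárik [5] identify an irreducible bias of random sub-models on quadratics, and [6] analyzes random and rolling masks. Moayedikia and Troncoso Lora [7] prove that capped masks with a fixed order leave some coordinates untrained forever. CA-HFP [8] also restores pruned entries from the global model, but it uses gradient and curvature scores, which our results do not cover.

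In centralized training, DEEP R [9] deactivates a connection when its parameter crosses zero and activates a random one. Its threshold is fixed, and it has a stationary distribution over architectures. The record chain resembles this rewiring, but the falling threshold makes it run in logarithmic time. Srinivas et al. [17] use sparse linear regression to illustrate why recovery is needed. We determine the rate at which stored magnitudes provide it.

### B. Records and Rare Events

The logarithmic count and its central limit theorem for independent, identically distributed samples are due to Rényi [10]; see [11] for $p$-th records. The idea that noise records produce logarithmically slow dynamics comes from statistical physics [12]. Singly exponential escape times are the subject of Freidlin–Wentzell theory [13]. The Poisson-equation martingale used in Appendix C is a standard tool [14].

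## VIII. Conclusion

The residual in R2SP stores the record minima of the run. Under Gaussian noise and bounded second moments, a layer with unpruned inputs and $p$ dormant filters has about $p\ln K$ revivals in $K$ rounds, whatever the loss. Each dormant filter does return, but on a well-conditioned quadratic with a fixed ratio, correcting the mask can take doubly exponential time. It remains open whether the exponent $l$ in Theorem 5 is necessary.

## Appendix A: Proofs of Theorems 1 and 5

Reveal the fresh scores one at a time, by round and then by filter index. Keep a list of the $p$ smallest scores seen so far. A *step* reveals one trained filter $X$. The step is an *insertion* if $|X|$ is below the largest list entry $\theta$, which it then replaces.

There are at most $dK$ steps in $K$ rounds, and fresh scores almost surely create no ties. By Lemma 1, a filter that becomes dormant was inserted in that round. Hence a round has at most as many revivals as insertions, with equality if it has at most one insertion.

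Put $\lambda=\sqrt{2\ln(mdK)}$ and $\psi(r)=m\ln r+\lambda r/s$.

**Lemma 2.** *Let $X\in\mathbb R^{m'}$, $1\le m'\le m$, have independent Gaussian coordinates with arbitrary means and standard deviations at least $s$. Then $P(r)=\Pr(|X|\le r)$ satisfies*

$$P(r)\le(r/s)^{m'},\qquad P'(r)\le\psi'(r)P(r)+\frac1{sdK}.\tag{4}$$

*Proof.* Each coordinate lies in $[-r,r]$ with probability at most $r/s$, which gives the first bound.

Let $f$ be the density of $X$, and let $\xi$ be its vector of standardized coordinates. Then $\|\nabla\ln f(X)\|_\infty\le\|\xi\|_\infty/s$. Differentiating $P(r)=r^{m'}\int_{|u|\le1}f(ru)\,du$ gives

$$P'(r)=\frac{m'}rP(r)+\frac1r\mathbb E\big[\langle X,\nabla\ln f(X)\rangle;\,|X|\le r\big]\le\frac mrP(r)+\frac1s\mathbb E\big[\|\xi\|_\infty;\,|X|\le r\big].$$

Split the last expectation according to whether $\|\xi\|_\infty\le\lambda$. It is at most $\lambda P(r)+me^{-\lambda^2/2}=\lambda P(r)+1/(dK)$. ∎

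*Proof of Theorem 1.* Condition on the history before a step, and integrate (4) from $0$ to $\theta\le\theta_0$:

$$\Pr(\text{insertion})\le\mathbb E\big(\psi(\theta)-\psi(|X|)\big)_++\frac{\theta_0}{sdK}.$$

The first term on the right is the expected decrease of the sum of $\psi$ over the list. Summing over all steps,

$$\mathbb ER_K\le\sum_{j=1}^p\mathbb E\big[\psi(z_j^0)-\psi(z_j^K)\big]+\frac{\theta_0}s.$$

Let $Y_K$ be the least fresh score in $K$ rounds. Lemmas 1 and 2 give

$$z_j^K\ge\min(z_j^0,Y_K),\qquad\Pr(Y_K\le r)\le dK(r/s)^m.\tag{5}$$

The first inequality implies

$$\psi(z_j^0)-\psi(z_j^K)\le\frac{\lambda\theta_0}s+m\ln_+\frac{\theta_0}s+m\ln_+\frac s{Y_K}.$$

By the second, the last term has mean at most $\int_0^\infty\min(1,dKe^{-t})\,dt=\ln(dK)+1$. ∎

*Proof of Theorem 5.* Work in layer $l$, dropping its index, and put $R_K^{(0)}=0$. Divide the rounds into at most $1+R_K^{(l-1)}$ phases in which the dormant set of the previous layer is constant.

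Within a phase, the $\ell_1$-norm $c_i$ of the weights of filter $i$ on dormant channels is constant. A fresh score of that filter equals $c_i+|X|$, with $X$ as in Lemma 2. Put $\eta=s/(dK)$. For the current list $(z_j)$, define

$$\Phi=\sum_{i=1}^d\sum_{j=1}^p\psi\big(\max(z_j-c_i,\eta)\big).$$

If $\theta-c_i\le\eta$, an insertion has probability at most $1/(dK)$. Otherwise, integrating (4) from $\eta$ to $\theta-c_i$ bounds that probability by

$$\mathbb E\big(\psi(\theta-c_i)-\psi(\max(|X|,\eta))\big)_++\frac{1+\theta_0/s}{dK}.$$

The first term is at most the expected decrease of $\Phi$, because every summand of $\Phi$ is non-decreasing in $z_j$. During one phase, $\Phi$ decreases by at most $dp\,[\psi(\max(\theta_0,\eta))-\psi(\eta)]=O(\ln K)$. Thus

$$\mathbb ER_K^{(l)}\le O(\ln K)\big(1+\mathbb ER_K^{(l-1)}\big),$$

and the theorem follows by induction. ∎

## Appendix B: Proof of Theorem 2

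*Step 1: Size of the dormant scores.* Let $i_k=\min\mathcal A^k$. Call round $k$ *central* if $\|b_{i_k}^k\|\le B$, and let $n_K$ count the central rounds before $K$. For $r\le\theta_0$, a central round has $|x_{i_k}^{k+1}|\le r$ with conditional probability at least $c_Br^m$, where

$$c_B=\frac{2^m}{m!}(2\pi\bar s^2)^{-m/2}e^{-(B+\theta_0)^2/(2s^2)}.$$

Let $S_K$ count the central rounds in which this happens. Then $\exp(-S_K+c_Br^mn_K/2)$ is a supermartingale. By Lemma 1, $\theta_K>r$ implies $S_K<p$. Therefore

$$\Pr(\theta_K>r)\le\Pr(n_K<K/2)+\exp(p-c_BKr^m/4).\tag{6}$$

Since $\mathbb E\|b_{i_k}^k\|^2\le\mathbb E\|x^{k+1}\|^2\le\delta^2$, Markov's inequality bounds the first term by $2\delta^2/B^2$. Take $r=uK^{-1/m}$, and choose first $B$ and then $u$ large. This shows that $K^{1/m}\theta_K$ is bounded in probability. The corresponding lower bound on $z_1^K$ follows from (5).

*Step 2: Counting insertions.* Let $k_0=\lceil(\ln K)^{2m}\rceil$, and let $I$ count the insertions in rounds $k_0,\dots,K-1$. For the $j$-th of them, put $E_j=m\ln(\theta/|X|)$. By Step 1,

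$$\sum_{j\le I}E_j=m\sum_{j=1}^p\ln\frac{z_j^{k_0}}{z_j^K}=p\ln K+O_P(\ln\ln K).$$

Call a step *regular* if $\theta\le(\ln K)^{-7/4}$ and the conditional mean $b$ of $X$ satisfies $\|b\|_\infty\le1+3\bar s\sqrt{\ln K}$. Regularity is determined before the step. With probability tending to one, $\theta_{k_0}\le(\ln K)^{-7/4}$ and all standardized noise coordinates are at most $3\sqrt{\ln K}$ in absolute value. On that event, all $I$ insertions occur at regular steps.

At a regular step, the log-density of $X$ varies by $O((\ln K)^{-5/4})$ over the ball $\{|y|<\theta\}$. If $X$ were uniform on this ball, then $m\ln(\theta/|X|)$ would be standard exponential. Given the history and that an insertion occurs, its law is therefore within $O((\ln K)^{-5/4})$ of the exponential law in total variation.

Let $E_j'=E_j$ if the $j$-th insertion exists and is regular. Otherwise let $E_j'$ be an independent standard exponential variable. By successive coupling, the first $\lceil2p\ln K\rceil$ of the $E_j'$ agree with independent exponentials, except with probability $O((\ln K)^{-1/4})$.

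Fix $t$ and let $n=\lfloor p\ln K+t\sqrt{p\ln K}\rfloor$. When all insertions are regular, $I\ge n$ holds exactly when $\sum_{j\le n}E_j'\le\sum_{j\le I}E_j$. The ordinary central limit theorem gives $\Pr(I\ge n)\to\Pr(\mathcal N(0,1)\le-t)$.

*Step 3: From insertions to revivals.* After a regular insertion, another insertion occurs in the same round with conditional probability at most $ds^{-m}(\ln K)^{-7m/4}$. By Step 2, $I\le2p\ln K$ with probability tending to one. A union bound then gives $R_K-R_{k_0}=I$ with probability tending to one.

Theorem 1 gives $R_{k_0}=O_P(\ln\ln K)$, which proves the central limit theorem for $R_K$. It follows that $\liminf\mathbb ER_K/\ln K\ge p$, and Theorem 1 supplies the matching upper bound. ∎

## Appendix C: Proof of Theorem 3

Here and in Appendix D, $C$ and $c$ are positive constants that may depend on the instance, on $x^0$ and on fixed exponents, but not on $\gamma$ or the round. The symbol $\Gamma$ denotes a factor $e^{C/\gamma^2}$. All three may change from line to line. Put $\beta=(1-\gamma\mu)^\tau$.

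**Lemma 3.** *Under Assumption 3, for each fixed $q>0$, all global and local iterates have $q$-th moments at most $C$. Moreover, $\mathbb E\theta_k^q\le\Gamma k^{-q/m}$ for $k\ge1$.*

*Proof.* A gradient step restricted to a coordinate subspace is a $(1-\gamma\mu)$-contraction. Let $\Xi_k$ collect the standard Gaussians of round $k$, and put

$$\Lambda_k=\big(\max_n\|\nabla F_n(0)\|+\nu\|\Xi_k\|\big)/\mu .$$

Each local step $z\mapsto z'$ satisfies $\|z'\|\le(1-\gamma\mu)\|z\|+\gamma\mu\Lambda_k$. Iterate this, average over the workers, and square using convexity. Then add the dormant part, whose squared norm is at most $p\theta_0^2$. With $W_k=p\theta_0^2+\Lambda_k^2$, we obtain

$$\|x^{k+1}\|^2\le\beta\|x^k\|^2+(1-\beta)W_k,\qquad\|b^k\|^2\le\|x^k\|^2+W_k.\tag{7}$$

The second bound also holds for the local iterates. The $W_k$ are independent, with a common law that does not depend on $\gamma$. Since $\|x^k\|^2$ is at most a convex combination of $\|x^0\|^2,W_0,\dots,W_{k-1}$, the moment bounds follow.

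Summing (7) gives $\sum_{k<K}\|b^k\|^2\le K\|x^0\|^2+2\sum_{k<K}W_k$. By a chi-square tail bound, this is at most $CK$ except with probability $e^{-K}$. In that case $n_K\ge K/2$ for $B^2=2C$. Now (6) gives

$$\Pr(\theta_K>r)\le e^{-K}+\exp(p-Kr^m/\Gamma)\qquad(r\le\theta_0).$$

Integrating against $qr^{q-1}dr$ completes the proof. ∎

*Step 1: The fixed-mask chain.* Fix $\mathcal D$, and let $u^t$ be the chain of non-dormant filters with that mask held fixed. It also satisfies (7). For fixed noise, one round is a $\beta$-contraction. The chain therefore has a unique invariant law $\pi$, whose second moment is at most $C$.

Let $\varphi_s$ be the $\mathcal N(0,s^2I)$ density. Let $b(u)$ be the result of one round from $u$, with the Gaussian terms of the last local step omitted. It is 1-Lipschitz in $u$ for fixed noise. Under $\pi$, filter $i$ has density

$$y\mapsto\mathbb E\,\varphi_s(y-b_i(u)),\qquad u\sim\pi .$$

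This density is $\Gamma$-Lipschitz. It is at least $1/\Gamma$ on $\{|y|\le\theta_0\}$, because $\mathbb E\|b(u)\|^2\le C$.

*Step 2: One transition.* Start from $u^0=u$ with threshold $\theta\le\theta_0$, and let $v$ be the volume of the ball $\{|y|<\theta\}$. Let $\zeta$ be the first $t\ge1$ at which some filter of $u^t$ lies in this ball. FedMP agrees with the fixed-mask chain up to time $\zeta$.

Fix $i\notin\mathcal D$ and a Borel subset $S$ of the ball. The function $g(u)=\Pr_u(u_i^1\in S)$ is $\Gamma v$-Lipschitz. Write $\pi g$ for its mean under $\pi$. By contraction, the series

$$h(u)=\sum_{t\ge0}\big(\mathbb E_ug(u^t)-\pi g\big)$$

converges, and $h$ is $\Gamma v$-Lipschitz because $1/(1-\beta)\le\Gamma$. Since $h(u)-\mathbb E_uh(u^1)=g(u)-\pi g$, the process

$$h(u^n)+\sum_{t=1}^n\big(\mathbf 1\{u_i^t\in S\}-\pi g\big)$$

is a martingale. Stop it at $\zeta_n=\min(\zeta,n)$. By (7) and Wald's identity, $\mathbb E\|u^{\zeta_n}\|^2\le\|u\|^2+C\,\mathbb E\zeta_n$. Hence

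$$\big|\Pr(\zeta\le n,\ u_i^\zeta\in S)-\pi g\cdot\mathbb E\zeta_n\big|\le\Gamma v\big(\|u\|+\sqrt{\mathbb E\zeta_n}\big).\tag{8}$$

When $S$ is the whole ball, $\pi g\ge v/\Gamma$. Solving (8) for $\mathbb E\zeta_n$ and letting $n\to\infty$ gives $\mathbb E\zeta\le\Gamma(v^{-1}+\|u\|)$.

For general $S$, we have $|\pi g-\rho_{\mathcal D,i}\operatorname{vol}(S)|\le\Gamma\theta v$. Substituting these two bounds into (8) yields, uniformly in $S$,

$$\Pr(u_i^\zeta\in S)=\rho_{\mathcal D,i}\operatorname{vol}(S)\,\mathbb E\zeta+O(\Delta),\qquad\Delta=\Gamma(1+\|u\|)\sqrt\theta .$$

Given $b$, the filters land in the ball independently, each with probability at most $\Gamma v$. In any round, two or more landings are therefore at most $\Gamma v$ times as likely as at least one. Summing over rounds, a multiple landing at time $\zeta$ has probability at most $\Gamma v=O(\Delta)$.

Now take $S$ to be the whole ball and sum over $i$. This gives $v\,\mathbb E\zeta\sum_i\rho_{\mathcal D,i}=1+O(\Delta)$, and so

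$$\Pr(u_i^\zeta\in S)=\frac{\rho_{\mathcal D,i}}{\sum_j\rho_{\mathcal D,j}}\cdot\frac{\operatorname{vol}(S)}v+O(\Delta).$$

The next residual is thus within $O(\Delta)$, in total variation, of one step of the record chain.

*Step 3: All transitions.* Apply Step 2 at round $k_0$ and at every later $k$ with $\mathcal D^k\ne\mathcal D^{k-1}$. Use the strong Markov property and a maximal coupling each time. After a disagreement, run the two processes independently. The probability of any disagreement is at most

$$\Gamma\,\mathbb E\big[(1+\|x^{k_0}\|)\sqrt{\theta_{k_0}}\big]+\Gamma\sum_{k>k_0}\mathbb E\big[(1+\|x^k\|)\sqrt{\theta_k};\ \mathcal D^k\ne\mathcal D^{k-1}\big].$$

By Lemma 3, the first term is at most $\Gamma k_0^{-1/(2m)}$. By Lemmas 2 and 3,

$$\Pr(\mathcal D^k\ne\mathcal D^{k-1})\le ds^{-m}\,\mathbb E\theta_{k-1}^m\le\Gamma/k .$$

Apply Hölder's inequality with exponents $q$, $q$ and $q/(q-2)$, where $q=12m$. The $k$-th summand is at most $\Gamma k^{-1/(2m)-1+2/q}=\Gamma k^{-1-1/(3m)}$. The total is at most $\Gamma k_0^{-1/(3m)}$. ∎

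## Appendix D: Proof of Theorem 4

In Steps 1–5, $\gamma$ is small. Put $k_0=\lceil\exp(\gamma^{-3})\rceil$ and $\ell=\lceil\gamma^{-5}\rceil$. Note that $\Gamma k_0^{-c}\le e^{-1/\gamma}$ for small $\gamma$.

*Step 1: The record chain of the instance.* Let $\Pi=\frac13\mathbf 1\mathbf 1^\top$ on $\mathbb R^3$. Every sub-model has Hessian $\frac13\Pi+(I-\Pi)$. With the mask fixed, the three trained weights, listed by index, follow

$$u^{t+1}=\bar u+M(u^t-\bar u)+\gamma\xi^t,\qquad M=(1-\tfrac\gamma3)\Pi+(1-\gamma)(I-\Pi).$$

For a bad mask, $\bar u=(-\frac23,-\frac23,\frac13)$, and the full gradient at this sub-model has squared norm $1/9$. For a good mask, $\bar u=(0,1,1)$, and the full gradient is zero.

The invariant covariance is $\gamma^2(I-M^2)^{-1}$. All its diagonal entries equal

$$V=\frac\gamma{2-\gamma/3}+\frac{2\gamma}{3(2-\gamma)}=\frac{5\gamma}6+O(\gamma^2).$$

Thus $\rho_{\mathcal D,i}$ is proportional to $e^{-\bar u_i^2/(2V)}$. The record chain moves from bad to good with probability $a$, and from good to bad with probability $a'$, where

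$$a=\frac1{1+\frac12e^{1/(6V)}}=\Theta(e^{-1/(5\gamma)}),\qquad a'=\frac1{1+\frac12e^{1/(2V)}}=\Theta(e^{-3/(5\gamma)}).\tag{9}$$

Each of its steps lowers $\ln\theta$ by an independent standard exponential variable.

*Step 2: No early escape.* We show that $\Pr(T\le k_0)\le e^{-c/\gamma}$.

For $k<T$, let $w^k$ be the dormant value and $u^k$ the vector of trained weights. Let $\tilde u^{k,t}$ be the bad fixed-mask chain after $t$ rounds, started at $u^k$ and driven by the noise of the actual run.

Define $U^k=(x_1^k,x_2^k,x_3^k+x_4^k)$. For $k<T$, we have $U^k=u^k+w^ke_3$ and

$$U^{k+1}=\bar u+M(U^k-\bar u)+\gamma\xi^k+w^k(I-M)e_3 .$$

Consequently, for $k<k+t\le T$,

$$U^{k+t}-\tilde u^{k,t}=w^kM^te_3+\sum_{j<t}w^{k+t-1-j}M^j(I-M)e_3 .$$

On each eigenspace of $M$, the matrices $M^t$ and $M^j(I-M)$ act as nonnegative scalars that sum to one. All the dormant values in the sum have absolute value at most $\theta_k$. Hence $\|U^{k+t}-\tilde u^{k,t}\|\le\theta_k$.

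On the event $T>k$, we obtain two implications for $t\ge1$.

- If $T=k+t$, then the event $\mathcal I=\{\min(|\tilde u_1^{k,t}|,|\tilde u_2^{k,t}|)\le2\theta_k\}$ occurs.
- If the event $\mathcal J=\{|\tilde u_3^{k,t}|<\theta_k\}$ occurs, then $R_{k+t}>R_k$. Otherwise the run would follow the fixed-mask chain, and a non-dormant weight would lie below the threshold.

Given the past at round $k$, the coordinates of $\tilde u^{k,t}$ are Gaussian with a common variance at most $V$. Suppose their mean is within $1/20$ of $\bar u$, and recall that $\theta_k\le1/20$. The interval defining $\mathcal I$ is then at distance at least $31/60$ from the first two means. Every point of the interval defining $\mathcal J$ is within $26/60$ of the third mean. Comparing densities gives

$$\Pr(\mathcal I\mid\text{past})\le4e^{-c/\gamma}\Pr(\mathcal J\mid\text{past}).$$

The condition on the mean holds for $k=0$ and every $t$. It also holds for $t=\ell$ whenever $\|x^k\|\le k_0$, since $\|M^\ell\|\le\exp(-\gamma^{-4}/3)$. By Lemma 3, some $k\le k_0$ has $\|x^k\|>k_0$ with probability at most $C/k_0$. Therefore

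$$\Pr(T\le k_0)\le\frac C{k_0}+4e^{-c/\gamma}\Big(\ell+\sum_{k\le k_0}\Pr(R_{k+\ell}>R_k)\Big)\le\frac C{k_0}+4e^{-c/\gamma}\ell\,(1+\mathbb ER_{k_0+\ell}).$$

Theorem 1 gives $\mathbb ER_{k_0+\ell}=O(\gamma^{-3})$, which proves the claim.

*Step 3: Proof of (a).* Fix $\eta\in(0,1/2]$. Except with probability $e^{-c/\gamma}$,

$$(1-\eta)\ln k\le\ln(1/\theta_k)\le(1+\eta)\ln k\qquad\text{for all }k\ge k_0.\tag{10}$$

For the left inequality, Lemma 3 with $q=3/\eta$ gives $\Pr(\theta_k>k^{-1+\eta})\le\Gamma k^{-3}$, and we sum over $k\ge k_0$. For the right inequality, note that $\theta_0\ge1/k_0$ for small $\gamma$. By (5), a failure at some $k\in[n,2n]$ then has probability at most $8n^{-\eta}/\gamma$, and we sum over $n=2^jk_0$.

Intersect (10) with the event $T>k_0$ and the coupling event of Theorem 3. The intersection has probability at least $1-e^{-c/\gamma}$.

From a bad state, the record chain needs a geometric number of steps, with parameter $a$, to become good. A sum of that many independent standard exponentials has the law of $Z/a$, where $Z$ is standard exponential. On the intersection, we thus have

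$$\ln(1/\theta_T)=\ln(1/\theta_{k_0})+Z/a .$$

By (10), $a\ln(1/\theta_{k_0})=O(a\gamma^{-3})\to0$. Applying (10) at $k=T$ and letting $\eta\to0$ after $\gamma\to0$ proves (a).

*Step 4: The gradient norm.* We claim that, uniformly in $k\ge k_0$,

$$\mathbb E\|\nabla F(x^{k+\ell})\|^2=\frac19\Pr(\text{round }k\text{ is bad})+\frac{25}{18}\gamma+O(\gamma^2).\tag{11}$$

By Lemmas 2 and 3, a revival occurs in rounds $k,\dots,k+\ell-1$ with probability at most $\ell\Gamma/k_0$. Fourth moments are bounded by (7). The Cauchy–Schwarz inequality therefore lets us hold the mask fixed during these rounds, at a cost of $o(\gamma^2)$.

Given $x^k$, the resulting model is Gaussian. Its mean is within $\|M^\ell\|\,\|u^k-\bar u\|+\theta_k$ of the sub-model minimizer, and this distance is $o(\gamma^2)$ in $L^2$. The mean thus contributes the first term of (11).

For a displacement $y$ of the trained weights, the full gradient changes by a vector of squared norm $\|(I-\Pi)y\|^2+\frac7{27}\|\Pi y\|^2$. Up to $O(\gamma^2)$, the variance is $\gamma/2$ in each of the two directions of $I-\Pi$, and $3\gamma/2$ in the direction of $\Pi$. The covariance contributes $\gamma+\frac7{18}\gamma+O(\gamma^2)$, which proves (11).

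*Step 5: Upper bound in (b).* Let $K=\lceil\exp(1/(a\gamma))\rceil$, and use the event of Step 3 with $\eta=1/2$. On it, $\ln T\le3\ln k_0+2Z/a$. Hence $T\le\sqrt K$ unless $Z>1/(5\gamma)$.

Let $T'$ be the first bad round after $T$. As in Step 3, $\ln(\theta_T/\theta_{T'})=Z'/a'$ with $Z'$ standard exponential. By (10), $T'\le K$ requires $Z'\le\frac32a'\ln K$. By (9), this has probability $O(\gamma^{-1}e^{-2/(5\gamma)})$.

All rounds in $[\sqrt K,K]$ are therefore good, except with probability $e^{-c/\gamma}$. By Lemma 3, the first $\sqrt K+\ell$ rounds contribute $o(\gamma^2)$ to the average. By (11), the average is at most $\frac{25}{18}\gamma+C\gamma^2$. Choose $\gamma$ so that this equals $\varepsilon$. Then

$$\ln\ln K=\frac{1+o(1)}{5\gamma}=\frac{5/18+o(1)}\varepsilon .$$

*Step 6: Lower bound in (b).* Suppose that some $\gamma>0$ and $K$ achieve accuracy $\varepsilon$. We first show that $\gamma$ is small.

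Put $y^k=x^k-x^*$. Since $\theta_k\le|x_1^k|\le\|y^k\|$, the masked gradient has norm at most $2\|y^k\|$. Hence

$$\mathbb E\|y^{k+1}\|^2\ge(1-4\gamma)_+\,\mathbb E\|y^k\|^2+3\gamma^2 .$$

As $\|y^0\|^2>3/4$, induction gives $\mathbb E\|y^k\|^2\ge\frac34\min(\gamma,1)$. Since $\|\nabla F(x^k)\|\ge\|y^k\|/9$, we obtain $\gamma\le108\varepsilon$ for small $\varepsilon$.

In a bad round, $\|y^k\|\ge19/20$, so $\|\nabla F(x^k)\|\ge1/10$. Thus $\Pr(T\ge K)\le100\varepsilon$. By part (a), $\Pr(T\ge e^{1/a})\to1/e$, which forces $K\ge e^{1/a}$ for small $\varepsilon$.

It follows that $k_0+\ell=o(K)$, and (11) gives $\varepsilon\ge(\frac{25}{18}-o(1))\gamma$. We conclude that

$$\ln\ln K\ge\ln\frac1a=\frac1{5\gamma}-O(1)\ge\frac{5/18-o(1)}\varepsilon .\qquad∎$$
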